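\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\begin{center}
{\bf Extreme deviations in randomly forced Navier--Stokes flow}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Gradients and small-scale increments in turbulent flow have tails much wider
than Gaussian. We derive such tails from the Navier--Stokes equations, for
periodic flow at {\em fixed\/} viscosity, driven by a Gaussian force acting on
a finite but sufficiently large set of low Fourier modes. In two dimensions,
with random kicks at integer times, the $k$th derivatives of the stationary
vorticity exceed $X$ with probability $\exp(-X^{4/(k+2)})$. Its increments over
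a distance $r$, in a random direction, exceed $X$ with probability
$\exp(-X^2-(X/r)^{4/3})$, uniformly in $r\le1$. Both laws hold up to logarithmic
factors in the exponential. Increments thus have a stretched exponential range
which gives way to a Gaussian tail near $X=r^{-2}$. Frisch and Sornette
suggested a crossover of this kind for velocity increments.

For two-dimensional flow with white-in-time forcing, we confine the exponent of
the $k$th derivatives, $k\ge1$, between $4/(k+2)$ and $4/(k+1)$. For both
forcings the dissipative cutoff wavenumber has tail exponent exactly $4$. For
kicked three-dimensional flow we prove one-sided results: at late times,
Leray--Hopf solutions have a velocity gradient tail of at least
$\exp(-CX^{4/3})$, although the tail of their rms velocity is at most Gaussian.
\end{abstract}

\section{Introduction}

Let $u$ be an incompressible flow of zero mean on the torus
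$\T^d=(\mathbb{R}/2\pi\mathbb{Z})^d$, with $d=2$ or $3$, governed by
\begin{equation}
\partial_tu+u\cdot\nabla u+\nabla p=\nu\Delta u+f,\qquad \nabla\cdot u=0,
\label{ns}
\end{equation}
where the force $f$ is Gaussian and confined to large scales. In turbulent flow
the one-point distribution is found to be nearly Gaussian. Gradients and
increments over short distances are instead fitted by $\exp(-C|X|^\beta)$ with
$\beta<2$ \cite{Frisch}. We call any such tail a stretched exponential.

Frisch and Sornette \cite{FS} traced these tails to ``extreme deviations'' in a
cascade with finitely many steps: a product of $n$ independent factors with
tails $\exp(-x^\gamma)$ has the exponent $\beta=\gamma/n$. They also raised an
objection to their own proposal. An increment is a difference of two one-point
values, so its far tail cannot be wider than Gaussian when these values are
Gaussian. They therefore suggested that the stretched exponential holds over an
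intermediate range only, whose extent depends on the separation.

Here we ask what equation (\ref{ns}) itself gives in the same r\'egime, with the
viscosity fixed and the amplitude tending to infinity. For the vorticity of
kicked two-dimensional flow we find both features: exponents of the form
$\gamma/n$, and a crossover to a Gaussian tail at an amplitude set by the
separation. For kicked three-dimensional flow we prove the corresponding lower
bounds on probabilities. We make no claim about the limit $\nu\to0$.

Section~\ref{s:main} states the main result and explains its mechanism.
Section~\ref{s:other} compares it with earlier work. White-in-time forcing is
treated in Section~\ref{s:white}. Section~\ref{s:appl} applies the method to the
smallest excited scale and to three dimensions. All proofs are in the Appendix.

\section{Extreme deviations for kicked two-dimensional flow}
\label{s:main}

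In two dimensions the vorticity $\omega=\partial_1u_2-\partial_2u_1$ obeys
\begin{equation}
\partial_t\omega+u\cdot\nabla\omega=\nu\Delta\omega+\partial_t\zeta,
\label{vort}
\end{equation}
where $\partial_t\zeta$ is the curl of the force. Our assumptions are as
follows.
\begin{itemize}
\item[(i)] The viscosity $\nu>0$ is arbitrary and fixed.
\item[(ii)] $\zeta$ takes its values in the space $F$ spanned by
$\cos q\cdot x$ and $\sin q\cdot x$ with $q\in\mathbb{Z}^2$, $0<|q|\le K$. Here
$K_0\le K<\infty$, and $K_0$ is an absolute constant, fixed in
Lemma~\ref{l:front}.
\item[(iii)] $\zeta$ is constant between integer times and jumps by $\eta_j$ at
time $j$. The kicks $\eta_j$ are independent, with a common centered
nondegenerate Gaussian law on $F$.
\end{itemize}
A solution is {\em stationary\/} if its joint law with the force is invariant
under integer time shifts, and the future force is independent of the past.
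Stationary solutions exist and are smooth in $x$ \cite{KS}. Our results hold for
each of them, so uniqueness is not needed.

We write $\PP$ for the probability governing the flow. We write $\Prob$ when, in
addition, a time $t\in[0,1)$, a point $x$ and a unit vector $e$ are sampled
uniformly and independently. The increment is
$\delta_r\omega=\omega(t,x+re)-\omega(t,x)$. Positive constants $c$, $C$ may
depend on $\nu$, on the law of the force and on the order $k$ of a derivative,
but not on $X$ or $r$. Finally,
\[
a\approx b\quad\hbox{means}\quad
b\,(\ln b)^{-C}\le a\le b\,(\ln b)^{C}\quad\hbox{whenever } b\ge C .
\]

\begin{theorem}\label{t:kick}
Under {\rm (i)--(iii)}, every stationary solution satisfies
\begin{equation}
-\ln\Prob\left[\,|\nabla^k\omega|>X\right]\approx X^{4/(k+2)},
\qquad k=0,1,2,\ldots,
\label{deriv}
\end{equation}
and, uniformly for $0<r\le1$,
\begin{equation}
-\ln\Prob\left[\,|\delta_r\omega|>X\right]\approx X^2+\left(X/r\right)^{4/3}.
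\label{incr}
\end{equation}
\end{theorem}

We first give an informal derivation. A kick of amplitude $A$ has probability
about $e^{-CA^2}$. Vorticity is only transported and diffused, so it remains of
order $A$. Near a hyperbolic stagnation point, the strain compresses it into a
front whose inverse width is Batchelor's wavenumber $N\sim(A/\nu)^{1/2}$
\cite{Batchelor}. On the front,
\begin{equation}
|\nabla^k\omega|\sim AN^k\sim\nu N^{k+2},\qquad
|\delta_r\omega|\sim A\min(1,rN).
\label{heur}
\end{equation}
The front fills a fraction of space and time which is a power of $A$, and this
does not affect the leading order. Solving (\ref{heur}) for $A$ gives
(\ref{deriv}) and (\ref{incr}).

A proof must show that no history of the flow does better, and that the front
really forms. The second point is delicate because vorticity is not passive: the
perturbation which is to be compressed also displaces the stagnation point, by
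an amount of the same order as itself. This is where $K_0$ enters.

Three comments are in order. First, (\ref{heur}) presents $\nabla^k\omega$ as a
product of $n=k+2$ factors $N$, each with tail exponent $\gamma=4$. Thus
(\ref{deriv}) has the form $\gamma/n$ of Ref.~\cite{FS}. There the factors are
independent and become equal through conditioning. Here they are equal because
one amplitude sets them all.

Second, the two terms in (\ref{incr}) balance at $X=r^{-2}$. Up to logarithms,
the exponent is $4/3$ for $r\ll X\ll r^{-2}$ and $2$ beyond. The stretched range
grows without bound as $r\to0$.

Third, some condition like (ii) is necessary. If only the modes $|q|=1$ are
forced, there is a stationary solution made of these modes. Its nonlinear term
vanishes and all its derivatives have Gaussian tails.

\section{Relation with other work on tails}
\label{s:other}

The exponent $4/3$ is known in phenomenology. It results from combining
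Kolmogorov's 1941 scaling with a Gaussian large-scale velocity; see Frisch and
She \cite{FrischShe} and Benzi {\it et al.} \cite{Benzi}. Stretched exponentials
have also been obtained, nonrigorously, for the Burgers equation \cite{BFKL} and
for passive scalars \cite{CFK}. Bronski and McLaughlin \cite{BM} proved them for
a passive scalar in a random linear shear, which is a linear problem.

For the randomly forced two-dimensional Navier--Stokes equations, the
probability of large high-order norms was bounded from above in
Refs.~\cite{BKL,Mattingly,KS}. Moments of the maximum vorticity were bounded in
Ref.~\cite{GSV}. We know of no earlier stretched exponential lower bound for
gradients or increments of solutions of (\ref{ns}), and of no earlier
determination of their tail exponents.

Several of our deterministic tools have precedents. Lemma~\ref{l:smooth} is a
smallest-scale estimate of the kind proved by Henshaw, Kreiss and Reyna
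\cite{HKR}. The difference between enstrophy and energy controls the lowest
modes in Marchioro's work \cite{Marchioro}. Denisov \cite{Denisov} used the
saddle of a stable cellular flow to obtain superlinear gradient growth for the
Euler equation on the torus, and Zlato\v s \cite{Zlatos} obtained exponential
growth at a saddle for $C^{1,\alpha}$ data. Lemma~\ref{l:front} differs in
starting near a fixed finite set of modes, without symmetry, and in following
the growth down to the viscous scale. Flows independent of one coordinate, which
we use in three dimensions, are classical. Jeong and Yoneda \cite{JY} used them
to study vortex stretching at small viscosity.

\section{White-in-time forcing}
\label{s:white}

We now replace (iii) by
\begin{itemize}
\item[(iii$'$)] $\zeta$ is a Brownian motion in $F$, without drift and with
nondegenerate covariance.
\end{itemize}
Stationarity now refers to all time shifts.

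\begin{theorem}\label{t:white}
Under {\rm (i), (ii)} and {\rm (iii$'$)}, every stationary solution satisfies
{\rm (\ref{deriv})} for $k=0$. For $k\ge1$ and large $X$,
\begin{equation}
X^{4/(k+2)}(\ln X)^{-C}\le-\ln\Prob\left[\,|\nabla^k\omega|>X\right]
\le X^{4/(k+1)}(\ln X)^{C}.
\label{white}
\end{equation}
\end{theorem}

All derivatives of order $k\ge2$ therefore have stretched tails, with exponents
asymptotic to $4/k$. We have not closed the gap in (\ref{white}), and for $k=1$
it leaves room for a Gaussian tail. The gap has a simple origin. At a cost
$e^{-CA^2}$, white noise can slowly build a stable cellular flow of amplitude
$A$. The perturbation, however, has to be injected within a turnover time $1/A$,
and in our construction the same cost then buys only an amplitude $A^{1/2}$.

\section{Applications}
\label{s:appl}

\subsection{The smallest excited scale}

The resolution needed to represent a two-dimensional flow at a given instant is
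measured by
\[
N(\omega)=\min\Bigl\{N\ge1:\ \sum_{|q|>N}|\hat\omega_q|\le1\Bigr\}.
\]
This cutoff is sensitive to the width of a front and hardly to its height, so
the gap in (\ref{white}) disappears.

\begin{theorem}\label{t:cut}
Under {\rm (i), (ii)} and either {\rm (iii)} or {\rm (iii$'$)}, every stationary
solution satisfies
\[
\Prob\left[N(\omega)>X\right]=\exp\left(-X^{4+o(1)}\right),\qquad X\to\infty .
\]
\end{theorem}

\subsection{Three-dimensional turbulence}

Let $d=3$. The velocity now receives independent kicks $\eta_0,\eta_1,\ldots$,
with a common centered nondegenerate Gaussian law on the divergence-free fields
having wavevectors $0<|q|\le K$. Any finite $K\ge1$ is allowed. The initial
state $u(0^-)$ has zero mean and finite energy, and may be random. On each
interval $[j,j+1)$, let $u$ be any measurably chosen Leray--Hopf solution,
satisfying the strong energy inequality \cite{RRS}, with datum
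$u(j)=u(j^-)+\eta_j$. Here $u(j^-)$ is a weak limit. No regularity or uniqueness
is assumed. We write $\Prob_j$ when the time is sampled in $[j,j+1)$.

\begin{theorem}\label{t:3d}
For fixed $\nu>0$, every such flow satisfies, for $X\ge1$,
\begin{align}
\limsup_{j\to\infty}\Prob_j\left[\,\|u\|_2>X\right]&\le Ce^{-cX^2},
\label{3a}\\
\liminf_{j\to\infty}\Prob_j\left[\,|\nabla u|>X\right]&\ge\exp(-CX^{4/3}),
\label{3b}
\end{align}
and, for $0<r\le1$ and $X\ge r$,
\begin{equation}
\liminf_{j\to\infty}\Prob_j\left[\,|\delta_ru|>X\right]\ge
\exp\left(-C\left[X^2+(X/r)^{4/3}\right]\right).
\label{3c}
\end{equation}
\end{theorem}

The gradient exponent therefore cannot exceed the Kolmogorov value of
Refs.~\cite{FrischShe,Benzi}. In any stationary state the dissipation
$\nu|\nabla u|^2$ has a tail of at least $\exp(-CY^{2/3})$ at large values $Y$,
and hence no exponential moment. We prove no upper bound to match (\ref{3b}).
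Vortex stretching may well make the true tail wider.

\appendix
\section*{Appendix}
\section{Proof of the theorems}
\renewcommand{\theequation}{\thesection.\arabic{equation}}
\setcounter{equation}{0}

The torus has total measure one, and $|\cdot|$ is a fixed norm on $F$. The
parameter $A$ is large and $L=\ln A$. The letter $C_0$ denotes absolute
constants. We take $d=2$ unless stated otherwise. Three groups of standard facts
will be used.

\medskip\noindent{\it Advection--diffusion.} Let $S_{s,t}$ be the propagator of
${\cal L}=\partial_t+u\cdot\nabla-\nu\Delta$, with $u$ divergence-free and
smooth in $x$. It is a contraction in every $L^p$. For $h$ of zero mean, the
inequalities of Poincar\'e and Nash \cite{Nash} give, uniformly in $u$,
\begin{equation}
\|S_{s,t}h\|_2\le e^{-\nu(t-s)}\|h\|_2,\qquad
\|S_{s,t}h\|_\infty\le C(t-s)^{-1/2}\|h\|_2 .
\label{nash}
\end{equation}
If $\|\nabla u\|_\infty\le\Lambda$ and $\phi=S_{s,t}h$, then
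$\phi^2+2\nu(t-s)e^{-2\Lambda(t-s)}|\nabla\phi|^2$ is a subsolution. Hence
\begin{equation}
\|\nabla S_{s,t}h\|_\infty\le Ce^{\Lambda(t-s)}(t-s)^{-1/2}\|h\|_\infty .
\label{bern}
\end{equation}
Equation (\ref{vort}) means that $\tilde\omega=\omega-\zeta$ is continuous in
time and solves
\begin{equation}
{\cal L}\tilde\omega=f_\zeta\equiv\nu\Delta\zeta-u\cdot\nabla\zeta .
\label{tilde}
\end{equation}
We may normalize $\zeta$ to vanish at any chosen time.

\medskip\noindent{\it The Biot--Savart law} \cite{MB}. If $v$ is the velocity of
a vorticity $\theta$, then $\|v\|_4\le C_0\|\theta\|_2$,
$\|v\|_\infty\le C_0\|\theta\|_4$ and $\|v\|_{C^s}\le C\|\theta\|_{C^s}$.
Moreover, for every $M\ge2$,
\begin{align}
|v(x)-v(x')|&\le C_0\|\theta\|_\infty\left(|x-x'|+M^{-1}\right)\ln M,
\label{loglip}\\
\|\nabla v\|_\infty&\le C_0\left(\|\theta\|_\infty\ln M
+M^{-1}\|\nabla\theta\|_\infty\right).
\label{bkm}
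\end{align}

\noindent{\it The first shell.} Let $\Pi$ project on the modes $|q|=1$, and let
$\Pi^\perp=1-\Pi$. The nonlinear term $\nabla\cdot(u\omega)$ vanishes when
$\omega=\Pi\omega$. By bilinearity,
\begin{equation}
\|\Pi(u\cdot\nabla\omega)\|_2\le C_0\|\omega\|_2\,\|\Pi^\perp\omega\|_2 .
\label{shell}
\end{equation}
The quantity
$D(\omega)=\|\omega\|_2^2-\|u\|_2^2=\sum(1-|q|^{-2})|\hat\omega_q|^2$ is
conserved by the nonlinear term, is not increased by viscosity, and does not
depend on $\Pi\omega$. It lies between $\frac12\|\Pi^\perp\omega\|_2^2$ and
$\|\Pi^\perp\omega\|_2^2$.

\subsection{Upper bounds on the probabilities}

\begin{lemma}\label{l:smooth}
Suppose that $\|\omega(t)\|_2\le A$ and $|\zeta(t)-\zeta(t_0)|\le A$ on
$[t_0-1,t_0]$. Then, for each $k$, $\|\omega\|_{C^k}\le A^{C}$ on
$[t_0-\frac12,t_0]$. If also $\|\omega\|_\infty\le A$ on the latter interval,
then
\begin{equation}
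\|\nabla^k\omega(t_0)\|_\infty\le CA\,(AL)^{k/2}.
\label{smooth}
\end{equation}
\end{lemma}

For the proof, take $\zeta(t_0)=0$. Since $\|f_\zeta\|_2\le CA^2$, (\ref{nash})
and Duhamel's formula give $\|\omega\|_\infty\le CA^2$ on $[t_0-\frac34,t_0]$.
Now write $(\partial_t-\nu\Delta)\tilde\omega=\nu\Delta\zeta-\nabla\cdot(u\omega)$.
We have $\|u\omega\|_{C^s}\le C\|\omega\|_{C^s}^2$, and for $\tau\le1$ the
operator $e^{\nu\tau\Delta}\nabla\cdot$ maps $C^s$ to $C^{s+1/2}$ with norm at
most $C\tau^{-3/4}$. Each use of Duhamel's formula, on a slightly shorter
interval, thus gains half a derivative with a bound polynomial in $A$. This
proves the first statement.

Put $\kappa=(AL)^{1/2}$ and $I_k=[t_0-2^{-k}\kappa^{-2},t_0]$. Assume
inductively that $\|\nabla^i\omega\|_\infty\le CA\kappa^i$ on $I_k$ for all
$i\le k$. The same bounds hold for $\tilde\omega$. Apply (\ref{bkm}) to the
derivatives of $\omega$, with $M$ a large power of $A$, and use the first
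statement. This gives
\[
\|\nabla^iu\|_\infty\le CLA\kappa^{i-1}=C\kappa^{i+1}\quad(1\le i\le k+1),
\qquad\|u\|_\infty\le\kappa^2 .
\]
For $|\alpha|=k$, the function ${\cal L}\partial^\alpha\tilde\omega$ is the sum
of $\partial^\alpha f_\zeta$ and of products
$\nabla^iu\,\nabla^{k+1-i}\tilde\omega$ with $1\le i\le k$. It is therefore at
most $CA\kappa^{k+2}$. Use (\ref{bern}), with $\Lambda=C\kappa^2$, over a time
$\tau=2^{-k-1}\kappa^{-2}$. On $I_{k+1}$ we obtain
\[
\|\nabla\partial^\alpha\tilde\omega\|_\infty
\le C\tau^{-1/2}A\kappa^k+C\tau^{1/2}A\kappa^{k+2}\le CA\kappa^{k+1},
\]
which completes the induction. QED.

\begin{lemma}\label{l:gauss}
Let $G_A$ be the event that $\|\omega(t)\|_\infty\le A$ and
$|\zeta(t)-\zeta(s)|\le A$ for all $s,t\in[-1,1]$. For a stationary solution
with either forcing, $\PP(G_A)\ge1-Ce^{-cA^2}$.
\end{lemma}

The bound on $\zeta$ is clear. For kicks, (\ref{nash}) and the maximum principle
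give $\|S_{j,t}h\|_\infty\le Ce^{-\nu(t-j)}\|h\|_\infty$. By stationarity,
$\omega(t)=\sum_{j\le t}S_{j,t}\eta_j$. On $[-1,1]$ we thus have
$\|\omega\|_\infty\le C\sum_{j\le1}e^{\nu j}|\eta_j|$. By Jensen's inequality,
the square of this sum has a finite exponential moment.

For white noise we use the standard enstrophy estimate: for some $c>0$,
$\EE\exp(c\sup_{[-2,1]}\|\omega\|_2^2)<\infty$ \cite{HM,KS}. Outside an event of
probability $Ce^{-cA^2}$, Lemma~\ref{l:smooth} and (\ref{nash}) then give
\[
\|\nabla\omega(t)\|_\infty\le A^{C},\qquad
\|S_{-2,t}\,\omega(-2)\|_\infty\le CA\qquad(|t|\le1).
\]
The remainder $\theta=\omega-S_{-2,t}\,\omega(-2)$ solves
${\cal L}\theta=\partial_t\zeta$ with $\theta(-2)=0$. Let $\sigma^2$ bound the
variance of $\zeta(\cdot,x)$ per unit time, and let
$Y_t=\int\cosh(\lambda\theta)\,dx$. In It\^o's formula for $Y_t$ the advection
term vanishes and the viscous term is nonpositive. Hence
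$e^{-\lambda^2\sigma^2(t+2)/2}Y_t$ is a positive supermartingale starting from
$1$. With $\lambda=A/(3\sigma^2)$,
\[
\PP\Bigl(\sup_{[-2,1]}Y_t>e^{\lambda A}\Bigr)
\le e^{3\lambda^2\sigma^2/2-\lambda A}=e^{-A^2/(6\sigma^2)} .
\]
Outside these events, $\int e^{\lambda|\omega|}dx\le2e^{C\lambda A}$ for
$|t|\le1$. By the gradient bound, $|\omega|\ge\|\omega\|_\infty-1$ on a set of
measure at least $A^{-C}$. It follows that $\|\omega\|_\infty\le CA$. Rescaling
$A$ gives the lemma. QED.

\medskip
On $G_A$, (\ref{smooth}) holds for all $t_0\in[0,1]$. Choose
$A=X^{2/(k+2)}/\ln X$. Then $|\nabla^k\omega|\le X$ on $G_A$, which gives the
upper bounds on the probabilities in (\ref{deriv}) and (\ref{white}). For
increments, put
\begin{equation}
A_*=\max\{X,(X/r)^{2/3}\},\qquad A_*^2\le X^2+(X/r)^{4/3}\le2A_*^2 .
\label{astar}
\end{equation}
On $G_A$ we have $|\delta_r\omega|\le\min(2A,CrA^{3/2}L^{1/2})$. This is at most
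$X$ if $A=A_*/\ln A_*$ and $A_*$ is large, which gives the same half of
(\ref{incr}). Finally, (\ref{smooth}) implies
$\sum_{|q|>N}|\hat\omega_q|\le CA(AL)^{k/2}N^{2-k}$ for each $k\ge3$. Thus
$N(\omega)\le A^{1/2+o(1)}$ on $G_A$, which gives the upper bound in
Theorem~\ref{t:cut}.

\subsection{Formation of a front}

We use the cellular flow
\[
U=(\sin x_2,\ \sin x_1),\qquad\Omega={\rm curl}\,U=\cos x_1-\cos x_2 .
\]
It belongs to the first shell, and $\|\nabla U\|_\infty=1$ in operator norm. In
the coordinates $y=(x_1+x_2)/2$, $z=(x_1-x_2)/2$, its trajectories and vorticity
are given by
\begin{equation}
\dot y=\sin y\cos z,\qquad\dot z=-\cos y\sin z,\qquad\Omega=-2\sin y\sin z .
\label{cell}
\end{equation}

\begin{lemma}\label{l:front}
There is an absolute integer $K_0$ with the following property. Let
$g=\sin K_0x_1$, let $A$ be large and let $A^{-1/2}L^4\le\delta\le L^{-6}$.
Suppose that $\zeta$ is continuous on $[0,L/A]$ and that
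\begin{equation}
\|\omega(0)-A(\Omega+\delta g)\|_\infty\le A\delta/L,\qquad
\sup_{[0,L/A]}\|\zeta(t)-\zeta(0)\|_{C^2}\le1 .
\label{prep}
\end{equation}
Then, for every $t$ in a fixed subinterval of $[0,L/A]$ of length $1/A$,
\begin{equation}
\|\omega(t)-Ae^{-\nu t}\Omega\|_\infty\le CA\delta L^3,
\label{small}
\end{equation}
and there are points $x^\pm$ with $\Omega(x^\pm)=0$ such that
\begin{equation}
|x^+-x^-|\le8L^2A^{-1/2},\qquad\omega(t,x^+)-\omega(t,x^-)\ge A\delta/L .
\label{front}
\end{equation}
\end{lemma}

To prove this, divide $\omega$, $u$ and $\zeta$ by $A$, and measure time in
units of $1/A$. The viscosity, in ${\cal L}$ and $f_\zeta$ too, becomes
$\eps=\nu/A$. We have $\zeta(0)=0$ and $\|\zeta\|_{C^2}\le1/A$ on $[0,L]$. Put
\[
b=e^{-\eps t},\qquad\theta=\omega-b\,\Omega,\qquad v=u-b\,U .
\]
Then $\|\theta(0)\|_\infty\le2\delta$. It is essential that the constants $C_0$
below do not depend on $K_0$.

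\medskip\noindent{\it Step 1: the perturbation grows at most polynomially.} The
maximum principle, applied to (\ref{tilde}), gives $\|\omega\|_\infty\le3$ and
$\|f_\zeta\|_\infty\le C/A$ on $[0,L]$. Let
$\tilde\psi=(-\Delta)^{-1}\tilde\omega$. Then
\[
\frac{d}{dt}D(\tilde\omega)\le2\int(\tilde\omega-\tilde\psi)f_\zeta
-2\int\tilde\omega\;u\cdot\nabla\tilde\psi\le\frac CA ,
\]
because only the velocity of $\zeta$ contributes to $u\cdot\nabla\tilde\psi$.
Since $L/A=o(\delta^2)$, we obtain $\|\Pi^\perp\omega\|_2\le C_0\delta$.
Projecting the equation on the first shell and using (\ref{shell}) then gives
$\|\theta\|_2\le C_0\delta(1+t)$. Next,
\[
{\cal L}(\theta-\zeta)=f_\zeta-b\,v\cdot\nabla\Omega .
\]
Integrate this in $L^4$, using $\|v\|_4\le C_0\|\theta\|_2$. Then integrate it
in $L^\infty$, using $\|v\|_\infty\le C_0\|\theta\|_4$. The result is
\begin{equation}
\|v(t)\|_\infty\le C_0\delta(1+t)^2,\qquad
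\|\theta(t)\|_\infty\le C_0\delta(1+t)^3\qquad(t\le L).
\label{poly}
\end{equation}
This contains (\ref{small}).

\medskip\noindent{\it Step 2: a trajectory which stays near the saddle.} Let
$T_0=\ln(A^{1/2}L^{-3})$, fix $T\in[T_0-1,T_0]$, and put $h=e^{-T}/L$. Thus
$L^2A^{-1/2}\le h\le eL^2A^{-1/2}$. In the coordinates $(y,z)$, the backward
diffusing trajectories solve
\[
d\xi_s=-u(T-s,\xi_s)\,ds+\sqrt\eps\,dB_s,\qquad0\le s\le T,
\]
where $B$ is an auxiliary planar Brownian motion. By (\ref{tilde}) and the
Feynman--Kac formula,
\begin{equation}
\omega(T,\xi_0)=\EE_B\,\omega(0,\xi_T)+O(L/A).
\label{fk}
\end{equation}
Write $-u(T-s,\xi)=J\xi+R(s,\xi)$ with $J={\rm diag}(-1,1)$. By (\ref{cell}),
(\ref{poly}) and (\ref{loglip}) with $M=A$, we have, for $|\xi|,|\xi'|\le3/L$,
\begin{equation}
|R(s,\xi)|\le CL^{-3},\qquad
|R(s,\xi)-R(s,\xi')|\le CL^{-2}\left(|\xi-\xi'|+A^{-1}\right).
\label{rem}
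\end{equation}
Consider the map which sends a continuous path $\bar\xi$ with
$|\bar\xi|\le1/L$ to the path
\[
s\mapsto\left(\int_0^se^{-(s-s')}R_y(s',\bar\xi_{s'})\,ds',\
-\int_s^Te^{s-s'}R_z(s',\bar\xi_{s'})\,ds'\right).
\]
It is continuous and compact, and its values are bounded by $CL^{-3}$. By
Schauder's theorem it has a fixed point $\bar\xi$. This is a noiseless backward
trajectory with $|\bar\xi_s|\le CL^{-3}$, and it starts on the line $y=0$.
Define $x^\pm=\bar\xi_0\pm(0,h)$. Then $\Omega(x^\pm)=0$. In the original
coordinates the two points are at distance $2\sqrt2\,h\le8L^2A^{-1/2}$.

\medskip\noindent{\it Step 3: where the fluid at $x^\pm$ comes from.} Except on
an event of probability $O(e^{-cL^2})$, we have
$\sup_{s\le T}|B_s|\le L^{3/2}$. Assume this. Integration by parts gives
\[
\Bigl|\sqrt\eps\int_0^se^{J(s-s')}dB_{s'}\Bigr|\le\sqrt\eps\,L^{3/2}e^s=o(h)\,e^s .
\]
Start $\xi=(y,z)$ at $x^\pm$, and let
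$m(s)=|e^{-s}(\xi_s-\bar\xi_s)\mp(0,h)|$. As long as $|\xi|\le3/L$, Duhamel's
formula and (\ref{rem}) give
\[
m(s)\le o(h)+CL^{-2}\int_0^s\left(m(s')+h\right)ds' .
\]
Since $T\le L$, it follows that $m(s)=o(h)$. Hence $|\xi_s|\le2/L$ up to time
$T$, and
\begin{equation}
z_T=\pm\left(1+o(1)\right)/L .
\label{zend}
\end{equation}
The other coordinate obeys a much better bound. By (\ref{cell}),
$dy=-(\rho y+v_y)\,ds+\sqrt\eps\,dB^{(1)}$, where
$\rho=b\cos z\,(\sin y)/y\in[\frac12,1]$. Also $y_0=0$. Solving the linear
equation for $y-\sqrt\eps B^{(1)}$ and using (\ref{poly}), we get
\begin{equation}
|y_T|\le3\sqrt\eps\,L^{3/2}+\int_0^Te^{-t/2}\|v(t)\|_\infty\,dt\le C_0\delta .
\label{yend}
\end{equation}

\noindent{\it Step 4: conclusion.} By (\ref{prep}),
\[
\left|\omega(0,\xi_T)+2\sin y_T\sin z_T-\delta\sin K_0(y_T+z_T)\right|\le\delta/L .
\]
By (\ref{zend}) and (\ref{yend}), the second term is at most $C_0\delta/L$ in
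size, and $\sin K_0(y_T+z_T)=\pm(K_0+o(1))/L$. The exceptional event and the
error in (\ref{fk}) contribute $o(\delta/L)$. Therefore
$\pm\omega(T,x^\pm)\ge(K_0-C_0-o(1))\,\delta/L$. Any integer $K_0\ge C_0+1$ gives
(\ref{front}). QED.

\subsection{Lower bounds on the probabilities}

\begin{lemma}\label{l:cost}
For a stationary solution, the hypotheses of Lemma~\ref{l:front} hold with
probability at least $e^{-CA^2}$ for kicks, with $\delta=L^{-6}$. They hold with
probability at least $e^{-CA^2L^{10}}$ for white noise, with
$\delta=A^{-1/2}L^4$.
\end{lemma}

For kicks, $\|\omega(0^-)\|_\infty\le C$ with probability at least $\frac12$.
Independently, $\|\eta_0-A(\Omega+\delta g)\|_\infty\le1$ with probability at
least $e^{-CA^2}$. These events imply (\ref{prep}).

For white noise, we first build the cellular flow during $[0,1]$, with
$\zeta(0)=0$. Define the first-shell processes
\[
a(t)=(1-t)\,\Pi\omega(0)+tA\Omega,\qquad
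h(t)=\Pi(u\cdot\nabla\omega)+\nu\Pi\omega+\dot a .
\]
Let $\hat h=h$ when $|h|\le2C_1A$ and $\hat h=0$ otherwise, with $C_1$ chosen
below. By Girsanov's theorem, $\zeta'=\zeta-\int_0^t\hat h$ is a Brownian motion
under a measure $\PP'$, whose density $Z$ satisfies $\EE Z^2\le e^{CA^2}$. The
law of $\omega(0)$ is unchanged. Since $\hat h$ lies in the first shell, it does
not appear in It\^o's formula for $D$. Hence $D(\omega(t))-Ct$ is a local
$\PP'$-supermartingale, bounded below. There is therefore a constant $C_2$,
independent of $A$ and $C_1$, such that the event
\[
E=\Bigl\{\|\omega(0)\|_2+\sup_{[0,1]}\left(\|\Pi^\perp\omega\|_2+|\zeta'|\right)
\le C_2\Bigr\}
\]
has $\PP'(E)\ge\frac12$. By the Cauchy--Schwarz inequality,
$\PP(E)\ge e^{-CA^2}$.

Until the cutoff first acts, $\Pi\omega=a+\Pi\zeta'$. On $E$, (\ref{shell}) then
gives $|h|\le C_1A$, where $C_1$ is determined by $C_2$. With this choice of
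$C_1$, the cutoff never acts on $E$, because $h$ is continuous. The function
$\phi=\omega-a-\zeta'$ thus satisfies $\|\phi\|_2\le C$ and
\[
{\cal L}\phi=h-\dot a+(\nu\Delta-u\cdot\nabla)(a+\zeta').
\]
The right-hand side is $O(A)$ in $L^2$, because only the velocity of
$\phi+\zeta'$ contributes to $u\cdot\nabla a$. Using (\ref{nash}) on
$[1-1/A,1]$, we find $\|\phi(1)\|_\infty\le CA^{1/2}$. Hence
$\|\omega(1)-A\Omega\|_\infty\le CA^{1/2}$ on $E$.

Next we inject the perturbation. Let $\tau=1/(AL^2)$ and
$\chi(s)=\zeta(1+s)-\zeta(1)$. By the Cameron--Martin formula, the event that
$|\chi(s)-(s/\tau)A\delta g|\le1$ on $[0,\tau]$ has probability at least
$\frac12\exp(-C(A\delta)^2/\tau)=\frac12e^{-CA^2L^{10}}$. It is independent of
$E$. On both events, $\phi_1=\omega-A\Omega-\chi$ satisfies
\[
\|{\cal L}\phi_1\|_\infty=\|(\nu\Delta-u\cdot\nabla)(A\Omega+\chi)\|_\infty
\le CA\left(\|\phi_1\|_\infty+A\delta\right).
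\]
Gronwall's inequality gives
$\|\phi_1\|_\infty\le C(A^{1/2}+A\delta L^{-2})=o(A\delta/L)$ at time $1+\tau$.
This is the first condition in (\ref{prep}), with $1+\tau$ as the time origin.
The second holds independently with probability at least $\frac12$. Stationarity
lets us shift the origin back to $0$. QED.

\medskip
The next lemma turns a single front into a statement about sampled increments.
It is formulated so as to apply to weak solutions too.

\begin{lemma}\label{l:sample}
Let $d=2$ or $3$, $H\ge1$, $0<\ell\le\frac12$, and let $M$ exceed an absolute
constant. Let $\phi,\psi$ be real functions on $\T^d$ with
\[
\|\nabla\phi\|_\infty\le M,\qquad\|\nabla\psi\|_2\le M,\qquad
\|\psi-\phi\|_2\le M^{-2d}.
\]
Suppose that $\phi$ differs by at least $H$ at two points at distance at most
$\ell$. Then, for every $r\in(0,1]$, each of the sets
\[
\left\{(x,e):\ |\delta_r\psi|>\tfrac1{16}H\min(1,r/\ell)\right\},\qquad
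\left\{x:\ |\nabla\psi|>H/(8\ell)\right\}
\]
has normalized measure at least $M^{-4d-2}$.
\end{lemma}

Let $\Phi_r(X)$ be the mean of $(|\delta_r\psi|-X)_+$ over $x$ and $e$. Suppose
first that $\ell\le r\le1$. Some point of $\mathbb{R}^d$ is at distance $r$ from
both given points, so $|\delta_r\phi|\ge H/2$ at some $(x_0,e_0)$. Then
$|\delta_r\phi|\ge H/4$ whenever $|x-x_0|$ and $|e-e_0|$ are at most $1/(12M)$.
This set has measure at least $cM^{1-2d}$, and hence
\[
\Phi_r(H/8)\ge cM^{1-2d}-2\|\psi-\phi\|_2\ge M^{-2d}.
\]
If $r<\ell$, let $m=\lceil\ell/r\rceil$, so that $\ell\le mr\le2\ell\le1$. An
increment over $mr$ is a sum of $m$ increments over $r$. Therefore
\[
\Phi_r\left(\frac{Hr}{16\ell}\right)\ge\Phi_r\left(\frac H{8m}\right)
\ge\frac1m\Phi_{mr}(H/8)\ge rM^{-2d}.
\]
On the other hand $\|\delta_r\psi\|_2\le rM$, so that
$\Phi_r(X)\le rM\,|\{|\delta_r\psi|>X\}|^{1/2}$. In both cases the first claim
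follows. The second follows from
\[
M^{-2d}\le\Phi_\ell(H/8)\le\ell\int\left(|\nabla\psi|-\frac H{8\ell}\right)_+dx
\]
and the Cauchy--Schwarz inequality. QED.

\medskip
We can now complete the proofs of Theorems~\ref{t:kick}--\ref{t:cut}. Intersect
the event of Lemma~\ref{l:cost} with $G_{A^2}$. By Lemma~\ref{l:gauss}, this
removes at most half of its probability. By Lemma~\ref{l:smooth}, each
derivative of $\omega$ is then bounded on $[0,1]$ by a power of $A$. Take $t$ in
the interval given by Lemma~\ref{l:front}, which costs a factor $1/A$ in
$\Prob$. Let $\theta=\omega-Ae^{-\nu t}\Omega$.

{\it Derivatives.} By (\ref{small}), $|\omega|>A/2$ on a fixed fraction of the
torus. This settles $k=0$. For $k\ge1$, (\ref{front}) gives
$\|\nabla\theta\|_\infty\ge c\,\delta A^{3/2}L^{-3}$. The Landau--Kolmogorov
inequality and (\ref{small}) give
\[
\|\nabla^k\theta\|_\infty\ge c\,\|\nabla\theta\|_\infty^k\,\|\theta\|_\infty^{1-k}
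\ge c\,\delta A^{1+k/2}L^{3-6k}.
\]
This is much larger than $A$, so the same bound holds for $\nabla^k\omega$.
Since $\|\nabla^{k+1}\omega\|_\infty\le A^C$, half of this value is exceeded on a
set of measure $A^{-C}$. Hence
\[
\Prob\left[\,|\nabla^k\omega|>c\,\delta A^{1+k/2}L^{3-6k}\right]\ge e^{-CA^2L^{10}} .
\]
Take $A=X^{2/(k+2)}(\ln X)^C$ for kicks and $A=X^{2/(k+1)}(\ln X)^C$ for white
noise. This proves (\ref{deriv}) and (\ref{white}).

{\it Increments.} For kicks, apply Lemma~\ref{l:sample} with $\phi=\psi=\omega$,
$H=AL^{-7}$, $\ell=8L^2A^{-1/2}$ and $M$ a power of $A$. Take
$A=A_*(\ln A_*)^C$, with $A_*$ as in (\ref{astar}). Then
$\frac1{16}H\min(1,r/\ell)\ge X$, and (\ref{incr}) follows.

{\it Cutoff.} Within an error $1$ in the maximum norm, $\theta$ is a
trigonometric polynomial with wavenumbers at most $N(\omega)$. Bernstein's
inequality, (\ref{small}) and (\ref{front}) give
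\[
A\delta/L-2\le8L^2A^{-1/2}\,N(\omega)\,(CA\delta L^3+1).
\]
Thus $N(\omega)\ge cA^{1/2}L^{-6}$ for either forcing. This proves
Theorem~\ref{t:cut}.

\subsection{Three dimensions}

We use two standard properties of Leray--Hopf solutions \cite{RRS}. Between
kicks, $\|u(j+t)\|_2\le e^{-\nu t}\|u(j)\|_2$. Also, if $V$ is a smooth unforced
solution and $0\le t<1$, then
\begin{equation}
\|u(j+t)-V(t)\|_2\le\|u(j)-V(0)\|_2\,\exp\int_0^t\|\nabla V\|_\infty\,ds .
\label{ws}
\end{equation}
The first property gives
\begin{equation}
\|u(j^-)\|_2\le e^{-\nu j}\|u(0^-)\|_2+\sum_{m=1}^je^{-\nu m}\|\eta_{j-m}\|_2 ,
\label{en}
\end{equation}
and (\ref{3a}) follows as in Lemma~\ref{l:gauss}.

With $\eps=\nu/A$, an exact unforced solution is
\[
V(t,x)=A\left(e^{-\nu t}U(x_1,x_2),\ w(At,x_1,x_2)\right),
\]
where
\[
\partial_\tau w+e^{-\eps\tau}U\cdot\nabla w=\eps\Delta w,\qquad w(0)=\sin x_1 .
\]
Its initial value contains only wavevectors with $|q|=1$. By the maximum
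principle, $\|\nabla w(\tau)\|_\infty\le e^\tau$.

Let $w^0$ solve the same problem without the term $\eps\Delta w$. The Lipschitz
constant of $U$ is $1$. By It\^o's formula, the mean square distance between a
diffusing and a noiseless backward trajectory from the same point is therefore
at most $2\eps e^{2\tau}$. Hence $\|w-w^0\|_\infty\le\sqrt{2\eps}\,e^\tau$, which
is at most $\frac14$ for $\tau\le T_1\equiv-\frac12\ln(32\eps)$.

On the invariant line $y=0$, (\ref{cell}) gives
\[
w^0=\sin\left(2\arctan\left(e^{\mu}\tan(z/2)\right)\right),\qquad
\mu=\int_0^\tau e^{-\eps s}ds=\tau-o(1).
\]
This equals $0$ at $z=0$ and $1$ at $z=2\arctan e^{-\mu}$. For
$At\in[T_1-1,T_1]$, the component $V_3$ therefore differs by at least $A/2$ at
two points at distance at most $CA^{-1/2}$. Moreover, for $At\le T_1$,
\begin{equation}
\|\nabla V\|_\infty\le CA^{3/2},\qquad
\int_0^{T_1/A}\|\nabla V\|_\infty\,dt\le CA^{1/2}.
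\label{vb}
\end{equation}

This flow may be very unstable, so we ask for a long calm before the large kick.
Let $E_j$ be the event
\[
\|\eta_j-V(0)\|_2\le e^{-A},\qquad
\|\eta_{j-m}\|_2\le e^{-A+\nu m/2}\quad(1\le m\le j).
\]
The first condition has probability at least $e^{-CA^2}$. Each condition with
$m\le2A/\nu$ has probability at least $e^{-CA}$. The product of the remaining
probabilities is bounded below by a positive constant. Thus
$\PP(E_j)\ge e^{-CA^2}$, uniformly in $j$.

As $j\to\infty$, the first term on the right of (\ref{en}) is below $e^{-A}$
with probability tending to one. When this occurs together with $E_j$,
(\ref{ws})--(\ref{vb}) give
\[
\|u(j+t)-V(t)\|_2\le Ce^{-A+CA^{1/2}}\le A^{-12}\qquad(At\le T_1).
\]
The energy inequality gives $\int_j^{j+1}\|\nabla u\|_2^2\,dt\le CA^2$. Hence
$\|\nabla u(j+t)\|_2\le A^2$ for at least half of the times with
$At\in[T_1-1,T_1]$. At these times Lemma~\ref{l:sample} applies, with
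$\phi=V_3$, $\psi=u_3$, $H=A/2$, $\ell=CA^{-1/2}$ and $M=A^2$. Consequently, each
of the events
\[
|\nabla u|>cA^{3/2},\qquad|\delta_ru|>c\min(A,\,rA^{3/2})
\]
has $\liminf_j\Prob_j\ge e^{-CA^2}$. Taking $A=CX^{2/3}$ gives (\ref{3b}), and
taking $A=CA_*$ gives (\ref{3c}). This proves Theorem~\ref{t:3d}.

\end{document}
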